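# An Irreducible Quantum Advantage in the Deployed Reward of Resource-Bounded Planners

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum world models can avoid errors that every finite classical model makes, but the known errors lie on a trajectory of probability zero. We show that the loss to a deployed agent can be total and almost sure. Our agents have limited private memory and consult the past through rollouts of a model that is exactly conditioned on the history. For every $\varepsilon>0$ we construct two worlds with rewards in $\{0,1\}$. The first has an exact two-qubit model, with which $O(\log t)$ rollouts at time $t$ earn long-run average reward at least $1-\varepsilon$, with probability at least $1-\varepsilon$. With any finite classical model, $t^{o(1)}$ rollouts and $o(\log t)$ private bits, the long-run average is zero almost surely. The second has an exact five-qubit model for which $O(t^2\log t)$ rollouts suffice. There every finite classical model gives zero, even with $\exp(t^{o(1)})$ rollouts and any fixed private memory. In particular, finite-memory strategies, which are near-optimal in every finite partially observable Markov decision process, can earn nothing in its quantum analogue. No such gap exists when all memory states have the same long-run value. Classical models can also reproduce optimal discounted policies if they are solved exactly at an adjusted discount.

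---

An agent equipped with a world model can try out its options in simulation before committing to one. The model is ultimately judged by the reward that the agent then collects. An error matters when the agent encounters it, acts on it and pays for it.

Quantum memory can reduce the resources needed to simulate processes, execute strategies and classify streams [2–4]. Some processes even have a finite quantum realization and no finite classical one [5]. Lumbreras, Ma, Thompson and Gu [1] brought this phenomenon to world models. They gave a clock world with an exact qutrit model, in which every finite classical model either misranks actions or loses the ability to separate them along one trajectory. That trajectory has probability zero under every policy. Indeed, we show below that finite classical memory earns nearly optimal reward in their world. They also ask what becomes of their separation under finite-shot estimation.

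Classical theory suggests that rare errors might always be harmless. Chatterjee, Saona and Ziliotto [6] proved that every finite partially observable Markov decision process (POMDP) has finite-memory strategies whose long-run average reward is arbitrarily close to optimal. This holds even when some mistakes are permanent. Quantum POMDPs are known to differ from classical ones in the decidability of exact reachability [7], but that difference does not give a gap in reward.

*Can a fixed quantum world model support an almost perfect agent, when every finite classical model leaves the agent with nothing?* For agents with limited planning and private memory, it can. The failure occurs with probability one on the agent's own trajectory, and no adversary is involved. It holds for every planning algorithm within the stated limits, even one designed with full knowledge of the true world.

## I. Framework

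**Worlds and models.** We use the setting of [1]. At time $t=0,1,\ldots$ a true world receives an action $a_t$ and returns an outcome $y_{t+1}$, which carries a reward $R_{t+1}=r_{y_{t+1}}\in[0,1]$. Both alphabets are finite. We write $h_t$ for the history after $t$ steps.

An $N$-state classical model $\mathsf C$ consists of an initial distribution $z^{\rm in}$ and nonnegative $N\times N$ matrices $D^{(a)}_y$, with $\sum_yD_y^{(a)}$ column-stochastic. Let $D_h$ be their product along a history $h$. The *encoder* prepares the conditional state
$$E_{\mathsf C}(h)=\frac{D_hz^{\rm in}}{\langle\mathbf 1,D_hz^{\rm in}\rangle},$$
or a fixed reference state if the denominator vanishes.

A quantum model has instruments $\{\mathcal E^{(a)}_y\}_y$, an initial state $\rho^{\rm in}$ and the analogous encoder. A model is *exact* if it reproduces the outcome law of the true world. A *rollout* at $h$ is a simulated interaction, of any length, that starts from the encoded state.

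**Planners.** The model is meant to carry the agent's knowledge of the past. We therefore limit what the agent remembers privately and how finely it can inspect the model.

**Definition 1 (Planner).** A planner on a model $\mathsf M$ has a private register $m_t$ with at most $K_t$ values. It draws $(a_t,m_{t+1})$ from a kernel $\chi_t(\cdot\mid E_{\mathsf M}(h_t),m_t,y_t)$. It has *budget* $L_t\ge1$ if, for all $z,z',m,y$,
$$\big\|\chi_t(\cdot\mid z,m,y)-\chi_t(\cdot\mid z',m,y)\big\|_{\rm TV}\le L_t\|z-z'\|_1 .$$

An algorithm that makes at most $L_t$ rollouts at time $t$ has budget $L_t$, because it processes at most $L_t$ independent copies of the encoded state. Its rollouts may be adaptive, and its computation within a step is unrestricted. The definition also covers any Lipschitz policy network that reads the encoded state directly.

**Deployed reward.** Let $\overline R_T=T^{-1}\sum_{t=1}^TR_t$ be the average reward collected in the true world.

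**Definition 2 (Success and collapse).** An agent is *$\varepsilon$-successful* if $\liminf_T\overline R_T\ge1-\varepsilon$ with probability at least $1-\varepsilon$. It *collapses* if $\overline R_T\to0$ almost surely.

We also consider the *greedy* agents of [1], which maximize the model's optimal discounted action-value exactly. The decision margin $g_{\mathsf M}(h)$ is the difference between the two largest action-values, and $g_\star$ is the margin in the true world. A model *loses decision resolution of magnitude $\Delta$* along a trajectory if, for every $\delta>0$, infinitely many of its histories satisfy both $g_\star\ge\Delta$ and $g_{\mathsf M}<\delta$.

## II. Results

**Total loss of reward.** Our first result gives a gap arbitrarily close to the whole reward range.

**Result 1.** For every $\varepsilon\in(0,1)$ there are a true world with an exact two-qubit model and a constant $c>0$ such that:

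(a) a planner with no register and $O(\log t)$ one-step rollouts of this model is $\varepsilon$-successful;

(b) for every $N$ and every $N$-state classical model, every planner with $K_t\le t^c$ and $L_t\le t^{c/N}$ for all large $t$ collapses.

Taking $N=1$ shows that every finite-memory strategy earns zero in this world. The theorem of [6] therefore fails for quantum POMDPs, already in dimension four.

**Treachery on the realized trajectory.** In the same world, the dichotomy of [1] moves from a null trajectory to the one that the agent actually follows.

**Result 2.** In the world of Result 1, fix any discount $\gamma\in[0,1)$. The greedy agent of the two-qubit model almost surely has $\liminf_T\overline R_T\ge1-\varepsilon$, and has margin at least $1-\varepsilon$ at every step. For a greedy agent of any finite classical model, at any planning discount in $[0,1)$, almost surely one of the following holds: $\overline R_T\to0$, or the model loses decision resolution of magnitude $1-\varepsilon$ along the realized trajectory.

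**Beyond polynomial planning.** Result 1 leaves open whether polynomially many classical rollouts always repair the damage. They do not.

**Result 3.** For every $\varepsilon\in(0,1)$ there is a true world with an exact five-qubit model such that:

(a) a planner with no register and $O(t^2\log t)$ rollouts of this model, each of length at most four, is $\varepsilon$-successful;

(b) for every $N$ and every $N$-state classical model, every planner with bounded $K_t$ and with $L_t\le\exp(t^{c_N})$ for all large $t$ collapses, where $c_N=3^{-N}/30$.

Part (b) includes every polynomial and quasipolynomial budget.

**Limits of the advantage.** Both constructions use irreversible failure and limited planning precision. The last result explains why. For a quantum model, let $v_k(\rho)$ be the best expected average reward over $k$ steps from memory state $\rho$. Put $\mathrm{sp}_k=\max_\rho v_k(\rho)-\min_\rho v_k(\rho)$.

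**Result 4.** Let a true world have an exact quantum model of dimension $d$.

(a) For each $k$, some finite-memory strategy has $\liminf_T\overline R_T\ge\max_\rho v_k(\rho)-d\,\mathrm{sp}_k$ almost surely. Every policy has $\limsup_T\overline R_T\le\max_\rho v_k(\rho)$ almost surely.

(b) Suppose that some outcome has reward $0$ and another has reward $1$. For each $\gamma\in(0,1)$ there are a finite classical model and $\gamma'\in(\gamma,1)$ such that, at every reachable history, the model's $\gamma'$-optimal actions are exactly the world's $\gamma$-optimal actions.

By (a), finite memory is near-optimal whenever $\mathrm{sp}_k\to0$. This covers the clock of [1], after rescaling its rewards. From any state and under any policy, its qutrit is reset after a time of bounded mean, so $\mathrm{sp}_k=O(1/k)$. By (b), the second alternative in Result 2 cannot be deleted.

## III. Discussion

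The physical encoding of a world model can decide whether a resource-bounded agent earns almost everything or nothing. To our knowledge, this is the first separation in deployed long-run reward between one finite quantum world model and all finite classical ones. It also addresses the finite-shot question of [1], since the quantum planners in Results 1 and 3 use only sampled rollouts.

Several ingredients come from automata theory. Storing a counter in an irrational rotation is due to Ambainis and Watrous [8]. Quantum automata with postselection can compare a word with its reverse, while probabilistic ones cannot [9]. Our Lemma 5 adapts the counting argument of Dwork and Stockmeyer [10] behind that separation. Result 4(b) adapts Turakainen's embedding of linear automata into stochastic ones [11]. Failures to track group-valued states have also been studied for particular neural architectures [12,13]. What we add is a way to force such tasks on an agent that chooses its own actions, together with a lower bound on tracking rotations that applies to every finite hidden Markov filter (Lemma 7).

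The results have three limitations. First, as in [1], both kinds of model are given an ideal encoder whose cost is not counted. The separation concerns what a conditioned memory can expose through rollouts. Second, the limit on private memory matters: in the first world, a sufficiently large multiple of $\log t$ bits can replace the model. Third, the worlds are designed for the purpose, and the time to collapse may be very long for a large classical model. Whether comparable gaps occur at practical time scales remains open.

## IV. Methods

### A. The stack world

The first world maintains a stack of signs and rewards the agent for naming the top one. Fix an integer $B\ge10$ such that $\beta=1/B$ satisfies $27\beta^2\le\varepsilon$.

The memory has basis $|0\rangle,\ldots,|3\rangle$. Write $x=(x_0,x_1,x_2)$ for vectors orthogonal to $|3\rangle$, and let $\Pi$ project onto the span of $|0\rangle$ and $|1\rangle$. For $a,b\in\{\pm1\}$ define operators, vanishing on $|3\rangle$, by
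$$F_bx=(x_0,\ bx_0+\beta x_1,\ \beta^2x_2),\qquad P_ax=(\beta^2x_0,\ \beta(x_1-ax_0),\ x_2).$$
Thus $P_aF_ax=\beta^2x$. Starting from $v_\emptyset=(1,0,B)$, encode words by $v_{wb}=F_bv_w$. Then
$$v_w=(1,\ s_w,\ \beta^{2|w|-1}),\qquad s_{wb}=b+\beta s_w,\qquad|s_w|\le10/9 .$$
The world starts in the normalized state $v_+$. A *reset* prepares this state again.

Put $\kappa^2=1-2\beta^6$ and $e_a=(1,a,0)/\sqrt2$. Direct expansion gives
$$\beta^2\sum_bF_b^\dagger F_b+\kappa^2P_a^\dagger P_a=G_a+|2\rangle\langle2|,$$
where
$$\langle x,G_ax\rangle=\beta^2\big(4|x_0|^2+2\beta^2|x_1|^2\big)+\kappa^2\beta^2\big(\beta^2|x_0|^2+|x_1-ax_0|^2\big).$$
Hence $0\le G_a\le7\beta^2\Pi$, and the following is an instrument for each action $a=\pm1$.

- Push$_b$, for $b=\pm1$, has Kraus operator $\beta F_b$.
- Pop has Kraus operator $\kappa P_a$.
- Win has effect $(1-7\beta^2)e_ae_a^\dagger$ and resets.
- Miss has effect $\Pi-G_a-(1-7\beta^2)e_ae_a^\dagger$ and resets.
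- Crash has Kraus operator $|3\rangle\langle3|$.

The third action, Test, measures the projector onto $v_\emptyset$. Success gives Win and a reset. Failure gives Crash and prepares the absorbing state $|3\rangle$. Win has reward $1$, and all other outcomes have reward $0$.

### B. The drift world

The second world scrambles a qubit in plain view and requires the agent to restore it. Let $\mathcal G=\{\mathsf H,\mathsf T,\mathsf T^{-1}\}$ be the standard universal single-qubit gates.

A counter with value $k$ is a qubit in the state $\cos(k\sqrt2\pi)|0\rangle+\sin(k\sqrt2\pi)|1\rangle$. For $k\ne0$, the inequality $|2k^2-m^2|\ge1$ for integers $m$ gives
$$\sin^2(k\sqrt2\pi)\ge1/(4k^2).\tag{1}$$

The world has four phases and a small parameter $p>0$. It starts in Idle.

- **Idle.** Any action gives Win with probability $1-p$. Otherwise it gives Alarm and starts Drift, with a data qubit in $|0\rangle$ and three counters at value $1$.
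- **Drift.** The action Wait returns one of nine *letters*, uniformly at random. Three letters apply the gates of $\mathcal G$ to the data qubit. The other six change one counter by $\pm1$. The action Release$_j$ measures counter $j$. Result $0$ gives Ok, discards the counters and starts Repair. Result $1$ gives Crash.
- **Repair.** An action in $\mathcal G$ applies that gate and gives Ok. The action Test measures the data qubit. Result $0$ gives Win and returns to Idle. Result $1$ gives Crash.
- **Crashed.** Every Crash leads here, and every later outcome is Crash.

In Drift and Repair, any unlisted action gives Crash. Only Win is rewarded, with reward $1$, and each Win counts as a reset. The memory dimension is $1+16+2+1\le2^5$.

### C. Why finite classical memory fails

In the stack world, the state always has some amplitude on $|2\rangle$, where the actions $\pm1$ never cause a reset. The only safe way to remove it is to test an exactly empty stack. An agent that loses track of the stack must therefore risk either stalling forever or crashing. Meanwhile, a classical model read at limited precision cannot keep all deep stacks apart.

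In the drift world, the agent cannot leave safely until a counter reaches zero. This waiting time has finite mean but a polynomial tail, so polynomially long scrambles keep occurring. A product of nonnegative matrices can be determined very accurately by revealing a short hierarchy of sums. Such sums say almost nothing about a product of rotations.

## Appendix

**Roadmap.** Section A reduces collapse to an estimate for one episode. Section B proves Results 1 and 2, Section C proves Result 3, and Section D proves Result 4.

**Notation.** For nonnegative vectors or matrices, $x\approx_\eta x'$ means $e^{-\eta}x'\le x\le e^\eta x'$ entrywise. An *episode* starts at time $0$ and after each reset. In both worlds an episode has total reward at most $1$. Implied constants may depend on the world, the classical model and the planner, but not on time or history.

## A. Two preliminary facts

**Lemma 1.** Suppose the following holds for all large $t$. Given any past in which an episode starts at time $t$, the probability that no episode starts in $(t,2t]$ is at least $t^{-1/2}$. Then the agent collapses.

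*Proof.* Let $X_T$ count the episodes starting in $[T,2T]$. For $t\in[T,2T]$, the events "an episode starts at $t$ and none starts in $(t,2t]$" are disjoint. Hence $\mathbb EX_T\le\sqrt{2T}$ for large $T$. It follows that $\sum_k2^{-k}X_{2^k}$ has finite mean, so $2^{-k}X_{2^k}\to0$ almost surely. The number of episodes up to time $T$ is therefore $o(T)$. ∎

**Lemma 2.** The relation $\approx_\eta$ is preserved under multiplication by nonnegative matrices. If $x\approx_\eta x'$, their normalizations satisfy $\|z-z'\|_1\le4\eta$, where the zero vector is normalized to the reference state.

*Proof.* The first claim is immediate. The vectors $x$ and $x'$ vanish together. If they are nonzero, then $z'\ge e^{-2\eta}z$, so $\|z-z'\|_1\le2(1-e^{-2\eta})\le4\eta$. ∎

## B. The stack world

### 1. The quantum planner

Call a history *clean* if the true conditional state is proportional to some $v_w$. The *correct* action is then the last symbol of $w$, or Test if $w$ is empty. It always leads to another clean history. Put $\theta=9\beta^2$.

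**Lemma 3.** At a clean history, the correct action wins with probability at least $1-\theta$, and each other action wins with probability at most $\theta$. For every $\gamma\in[0,1)$, the correct action is optimal and $g_\star\ge1-3\theta$.

*Proof.* Let $w=w'b$, and note that $\|v_w\|\ge1$. The component of $v_w$ orthogonal to $e_b$ has squared norm
$$\beta^2s_{w'}^2/2+\beta^{4|w|-2}\le2\beta^2 .$$
So action $b$ wins with probability at least $(1-7\beta^2)(1-2\beta^2)\ge1-\theta$. Action $-b$ wins with probability at most $\beta^2$. Test wins with probability at most $(1+\beta^{2|w|-2})^2/(1+B^2)\le4\beta^2$. For empty $w$, Test wins surely and the other actions win with probability at most $\beta^2$.

Let $V_0$ be the optimal value at reset, and put $\bar V=1+\gamma V_0$. Always acting correctly shows that $u:=(1-\gamma)\bar V\ge1-\theta$. Every reward comes with a reset, so no history has value above $\bar V$. An incorrect action therefore has action-value at most
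$$\theta\bar V+(1-\theta)\gamma\bar V=\bar V-(1-\theta)u .$$

Under correct play, the number $\sigma$ of steps before the first Win has mean at most $\theta/(1-\theta)$. Since $\gamma^\sigma\ge1-(1-\gamma)\sigma$, the correct action has action-value at least $\bar V-u\theta/(1-\theta)$. The difference is at least $(1-\theta)^2-\theta\ge1-3\theta$. ∎

*Proof of Result 1(a).* By the strong law for bounded martingale differences, correct play has $\liminf_T\overline R_T\ge1-\theta$ almost surely.

At time $t$, simulate each action $\lceil8\ln(3(t+1)(t+2)/\varepsilon)\rceil$ times and play the one with the most Wins. At a clean history, Hoeffding's inequality bounds the probability of an incorrect choice by $\varepsilon/((t+1)(t+2))$. These bounds sum to $\varepsilon$. ∎

### 2. The cost of forgetting

Fix $n\ge1$ and a past at which an episode starts. For $u\in\{\pm1\}^n$, the *script* of $u$ is Push$_{u_1},\ldots,$ Push$_{u_n}$ followed by $4n+8$ Pops.

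Feed these outcomes to the agent, and stop at its first Test. The agent *recalls* $u$ if it makes no Test in the first $2n$ steps and its actions at steps $n+1,\ldots,2n$ are $u_n,\ldots,u_1$. Let $p_u$ be the probability of recall, over the agent's own randomness.

**Lemma 4.** For every agent and every $u$, the probability that the true world never resets again is at least $(1-p_u)\beta^{70n}$.

*Proof.* Fix a run of the script in which the agent does not recall $u$. Let $\xi$ be the result of applying its operators $F_b$ and $P_a$ to $v_+$. The true episode begins with this run with probability $\lambda^2\|\xi\|^2$ times the agent's probability of the run, where
$$\lambda^2\ge\beta^{2n}\kappa^{2(4n+8)}/\|v_+\|^2\ge\beta^{6n+9}.$$
Different runs give disjoint events. It suffices to show that each contributes at least $\beta^{70n}$ times the agent's probability.

*The run ends with a Test after $j\le5n+7$ steps.* We claim that $\xi$ is not parallel to $v_\emptyset$. The ratio $\xi_2/\xi_0$ equals $B$ only if there has been exactly one more Pop than Push, that is, $j=2n+1$. In that case one of the first $n$ Pops used the wrong sign. A Pop changes $s=\xi_1/\xi_0$ to $B(s-a)$. The first wrong Pop gives $|s|\ge2B-2\ge2$, and later Pops preserve $|s|\ge2$. Hence $\xi_1\ne0$, which proves the claim.

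Since $\xi\in\beta^{2j+1}\mathbb Z^3$ and $v_\emptyset\in\mathbb Z^3$, a Crash contributes the factor
$$\lambda^2\frac{\|\xi\times v_\emptyset\|^2}{\|v_\emptyset\|^2}\ge\beta^{6n+9}\beta^{4j+5}\ge\beta^{26n+42}\ge\beta^{70n}.$$

*The run contains no Test.* On the range of $\Pi$, each $P_a$ has norm at most $2\beta\le\beta^{1/2}$. Thus $\|\Pi\xi\|\le2\beta^{2n+4}$, while $\xi_2=\beta^{2n+1}$.

For the agent's continuation, the event that no reset ever occurs has an effect $0\le\Omega\le I$, the decreasing limit of its finite-horizon effects. The state $|2\rangle$ is unchanged by the actions $\pm1$, and it fails a Test with probability $1/(1+B^2)$. So $\langle2|\Omega|2\rangle\ge\beta^2/2$. Writing $\xi_2|2\rangle=\xi-\Pi\xi$ gives
$$\langle\xi,\Omega\xi\rangle\ge\tfrac12\xi_2^2\langle2|\Omega|2\rangle-\|\Pi\xi\|^2\ge\tfrac14\beta^{4n+4}-4\beta^{4n+8}\ge\beta^{4n+5}.$$
The factor contributed is at least $\beta^{10n+14}\ge\beta^{70n}$. ∎

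### 3. Finite classical models forget

**Lemma 5.** Let $\mu$ be the smallest positive matrix entry of an $N$-state classical model. Suppose a planner has at most $K$ register values and budget at most $L$ during the first $2n$ steps of the episode. Then
$$2^{-n}\sum_up_u\le\frac14+\frac{2KM}{2^n},\qquad M=\Big[1+N\big(2+16nL\ln(N/\mu^n)\big)\Big]^N .$$

*Proof.* Let $x$ be the model's unnormalized vector at the start of the episode. Let $g$ be the history of the $n$ Pushes, including the actions. The entries of $D_g$ are zero or lie in $[\mu^n,1]$.

If $(D_gx)_j>0$, choose $i$ maximizing $x_i$ among the indices with $(D_g)_{ji}>0$. Then $\mu^nx_i\le(D_gx)_j\le Nx_i$. So the logarithm of each nonzero coordinate lies in one of $N$ fixed intervals of length $\ln(N/\mu^n)$.

Put $\eta=1/(16nL)$. Define the *type* of $g$ by recording which coordinates of $D_gx$ vanish and rounding the logarithms of the others down to multiples of $\eta$. There are at most $M$ types, and vectors of the same type are related by $\approx_\eta$.

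Classify the runs of the Push phase by type, final register value and last outcome. There are at most $2KM$ classes. Couple two runs of the same class through the next $n$ Pops. By Lemma 2, the coupling fails with probability at most $4\eta L$ per step, and hence at most $1/4$ in total.

For each class $s$, let $\nu_s$ be the law of those $n$ actions for one representative. Then
$$p_u\le\tfrac14+\sum_s\nu_s(u_n,\ldots,u_1).$$
Summing over $u$ proves the lemma. ∎

*Proof of Result 1(b).* Put $c=1/(630\log_2B)$. For an episode starting at a large time $t$, take $n=\lfloor\log_Bt/210\rfloor$. Then $2^n\ge t^{3c}/2$ and $\beta^{70n}\ge t^{-1/3}$.

Apply Lemma 5 with $K=(2t)^c$ and $L=(2t)^{c/N}$. Since $KM\le t^{2c+o(1)}$, some $u$ has $p_u\le1/2$. By Lemma 4, the episode is the last with probability at least $t^{-1/3}/2\ge t^{-1/2}$. Lemma 1 applies. ∎

*Proof of Result 2.* The quantum statement follows from Lemma 3, since $3\theta\le\varepsilon$.

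Let $Q_a$ be the classical model's optimal action-values, and let $V=\max_aQ_a$. They are Lipschitz in the encoded state, being suprema of uniformly bounded linear functions. For $\delta>0$, consider the *soft rule* that plays $a$ with probability proportional to $\max(0,Q_a-V+\delta)$. It is a planner with constant budget and no register. It agrees with the greedy rule whenever $g_{\mathsf C}\ge\delta$.

Define a hybrid agent that uses the soft rule at clean histories of length at least $t_0$, and the greedy rule elsewhere. A recalling run visits only clean histories in its first $2n$ steps. After time $t_0$, the hybrid therefore has the same probabilities $p_u$ as the soft rule. Lemma 4 holds for every agent, so the preceding proof shows that the hybrid collapses.

Couple the hybrid to the greedy agent. Their trajectories coincide on the event that the greedy trajectory has $g_{\mathsf C}\ge\delta$ at every clean time $t\ge t_0$. On this event, $\overline R_T\to0$ almost surely. Take the union over integers $t_0$ and rational $\delta>0$. Outside that union, every $\delta>0$ admits infinitely many clean histories with $g_{\mathsf C}<\delta$. At all of them $g_\star\ge1-\varepsilon$. ∎

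## C. The drift world

For each episode, draw the alarm bit and an infinite sequence of letters in advance. Let $\tau$ be the number of letters until some counter first reaches zero.

A simple random walk from $1$ avoids zero for $n$ steps with probability $\Theta(n^{-1/2})$. Among $n$ letters, each counter moves at most $n$ times, and at least $n/9$ times except with probability $e^{-\Omega(n)}$. Therefore
$$\Pr(\tau>n)=\Theta(n^{-3/2}),\qquad\mathbb E\tau<\infty.\tag{2}$$

For a word $w$, let $U_w\in SO(3)$ be its action on the Bloch vector $\psi$ of the data qubit. Let $\psi_0$ be the Bloch vector of $|0\rangle$.

### 1. The quantum planner

*Proof of Result 3(a).* Put $A_t=t+t_0$ for a large constant $t_0$. The last outcome tells the planner the phase.

In Drift, the planner simulates each Release$_j$ a total of $O(A_t^2\log A_t)$ times. It plays one that never crashed, if there is one, and otherwise waits. The counters have magnitude at most $A_t$. By (1), it mistakes a nonzero counter for zero with probability at most $A_t^{-2}$.

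In Repair, the rollouts (Test), ($\mathsf H$, Test) and ($\mathsf T,\mathsf T,\mathsf H$, Test) measure the three components of $\psi$. With $O(A_t^2\log A_t)$ of them, the planner estimates $\psi$ within $1/(8A_t)$, except with probability $A_t^{-2}$. Define
$$\Phi_t(\psi)=\min_{u\in\mathcal G^*}\big\{|u|+A_t\|U_u\psi-\psi_0\|\big\}.$$
The planner finds a minimizing word $u$ for its estimate. It plays the first gate of $u$, or Test if $u$ is empty. When the estimate is accurate, the true cost of $u$ is at most $\Phi_t(\psi)+1/4$.

By the Solovay–Kitaev theorem [14], words of length $O(\log^4A)$ approximate every rotation within $1/A$. Thus $\Phi_t=O(\log^4A_t)$. For large $t_0$, it follows that $\Phi_{t+1}\le(1+1/A_t)\Phi_t\le\Phi_t+1/4$. Each gate therefore lowers the potential by at least $1/2$.

The potential starts at no more than $\tau$, because the inverse of the scramble is a candidate word. So Repair uses at most $2\tau$ gates. Its final Test fails with probability $\|\psi-\psi_0\|^2/4=O(A_t^{-2}\log^8A_t)$.

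For large $t_0$, all these failure probabilities sum to at most $\varepsilon$. If no failure occurs, every episode pays $1$. It lasts one step without an alarm, and at most $3\tau+3$ steps with one. By the strong law,
$$\liminf_T\overline R_T\ge\frac1{1+p(3\,\mathbb E\tau+2)}.$$
By (2), this is at least $1-\varepsilon$ for small $p$. ∎

### 2. Nonnegative products reveal little about rotations

Let $W_j$ be the irreducible unitary representation of $SO(3)$ of dimension $2j+1$. For a random rotation $U$ and side information $Z$, define
$$\operatorname{bias}_J(U\mid Z)=\mathbb E\max_{1\le j\le J}\big\|\mathbb E[W_j(U)\mid Z]\big\| .$$
This is unchanged when $U$ is multiplied by fixed rotations. All random variables in the next two lemmas take finitely many values.

**Lemma 6.** Let $\omega_1,\ldots,\omega_m$ be independent. Let $U_i$ and $Z_i$ be functions of $\omega_i$ with $\operatorname{bias}_{2J}(U_i\mid Z_i)\le1/6$, and put $\mathbf Z=(Z_1,\ldots,Z_m)$. Let $X_i\in\mathbb Z^k$ be a function of $(\omega_i,\mathbf Z)$. If $S=\sum_iX_i$ takes at most $M$ values for each value of $\mathbf Z$, then
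$$\operatorname{bias}_J(U_m\cdots U_1\mid\mathbf Z,S)\le JM\,2^{-m/2}.$$

*Proof.* Condition on $\mathbf Z$. The $\omega_i$ remain independent. Let
$$b_i=\max_{1\le l\le2J}\big\|\mathbb E[W_l(U_i)\mid Z_i]\big\|.$$
The decomposition $W_j\otimes\overline{W_j}\cong\bigoplus_{l=0}^{2j}W_l$ gives, for unit vectors $v,v'$ and $1\le j\le J$,
$$\mathbb E|\langle v',W_j(U_i)v\rangle|^2\le\frac1{2j+1}+b_i\le\frac13+b_i .$$
By Cauchy–Schwarz, $\|\mathbb E[\phi\,W_j(U_i)]\|\le(1/3+b_i)^{1/2}$ for every random scalar with $|\phi|\le1$. Fourier inversion gives
$$\mathbb E\big[\mathbb 1\{S=s\}W_j(U_m\cdots U_1)\big]=\int_{[0,1]^k}e^{-2\pi\mathrm i\zeta\cdot s}\prod_{i=m}^{1}\mathbb E\big[e^{2\pi\mathrm i\zeta\cdot X_i}W_j(U_i)\big]\,d\zeta .$$
Its norm is at most $\prod_i(1/3+b_i)^{1/2}$. Sum over $s$ and $j$, then average over $\mathbf Z$ using independence and Jensen's inequality. ∎

The *pattern* of a nonnegative matrix is the Boolean matrix of its nonzero entries. An idempotent pattern $\mathsf E$ defines a transitive relation. After ordering its strongly connected components, every matrix with pattern $\mathsf E$ is block triangular. Each diagonal block is either strictly positive or a $1\times1$ zero. The *distance* of an entry is the absolute difference between the block indices of its row and column.

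For a strictly positive matrix, put $\Delta(A)=\max\ln(A_{ij}A_{kl}/A_{il}A_{kj})$. Birkhoff's contraction theorem [15] gives
$$\Delta(AA')\le\tanh(\Delta(A)/4)\,\Delta(A').\tag{3}$$
If $\Delta(A)\le\eta$, then $A\approx_\eta(A_{i1}A_{1j}/A_{11})_{ij}$, which has rank one.

**Lemma 7.** Fix $N$, $J$, $\Lambda>0$ and $\delta\in(0,1/6]$. Let $\omega_1,\omega_2,\ldots$ be independent. Let $M_i$ and $U_i$ be functions of $\omega_i$, where the $M_i$ are nonnegative $N\times N$ matrices with a common idempotent pattern. Assume that:

(i) any two values of the same $M_i$ are related by $\approx_\Lambda$;

(ii) every nonzero diagonal block of $M_i$ has $\Delta\le\Lambda$;

(iii) $\operatorname{bias}_{2^NJ}(U_i)\le\delta$.

Let $\ell$ be an integer that is large in terms of $N,J,\Lambda,\delta$, and put $b=\ell^{4\cdot3^{N-1}}$. Then there are a function $Z$ of $\omega_1,\ldots,\omega_b$ and matrices $\widehat M(Z)$ such that
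$$M_b\cdots M_1\approx_{e^{-\ell}}\widehat M(Z),\qquad\operatorname{bias}_J(U_b\cdots U_1\mid Z)\le\delta .$$

*Proof.* Put $\eta=e^{-2\ell}$ and $b_r=\ell^{4\cdot3^r}$. We prove the following for $r=0,\ldots,N-1$. Any $b_r$ consecutive factors admit side information with two properties:

- it determines every entry of their product at distance at most $r$, up to $\approx_{\eta_r}$ with $\eta_r=\ell^{O(1)}\eta$;
- given it, the product of their rotations has $\operatorname{bias}_{2^{N-1-r}J}\le\delta$.

The case $r=N-1$ is the lemma.

*Base case.* Leave free the $m=\ell^2-1$ positions $\ell^2,2\ell^2,\ldots,m\ell^2$, and reveal all other $\omega_i$. Consider a nonzero diagonal block. By (ii) and (3), each of the $m+1$ runs of revealed factors has $\Delta\le\eta$ on that block. There the $i$th run is $\approx_\eta p_iq_i^{\mathsf T}$, for known positive vectors $p_i,q_i$ with $0\le i\le m$.

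Let $M_{(i)}$ be this block of the $i$th free factor. The block of the whole product is then
$$\approx_{\ell^2\eta}\ p_mq_0^{\mathsf T}\prod_{i=1}^m\big(q_i^{\mathsf T}M_{(i)}p_{i-1}\big).$$
For each block, reveal $\sum_i\lfloor\eta^{-1}\ln(q_i^{\mathsf T}M_{(i)}p_{i-1})\rfloor$. This gives $\eta_0\le2\ell^2\eta$.

By (i), these sums jointly take $e^{O(\ell)}$ values. Apply Lemma 6 to the free factors, with the revealed ones fixed. The bias is at most $e^{O(\ell)}2^{-m/2}\le\delta$.

*Inductive step.* Split $b_r$ factors into $m=b_{r-1}^2$ groups of size $b_{r-1}$, with products $A_1,\ldots,A_m$. Reveal the side information $\mathbf Z$ of all groups.

Expand an entry of $A_m\cdots A_1$ at distance $r$ as a sum over paths. By triangularity, the distances of the steps of a path add up to $r$. So either every step has distance below $r$, or one step has distance $r$ and all others have distance zero. All terms are nonnegative. The entry is therefore
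$$\approx_{m\eta_{r-1}}\ f_0+\sum_{i=1}^mf_i(A_i),$$
where $f_0\ge0$ and the nonnegative linear functionals $f_i$ are determined by $\mathbf Z$.

By (i), the sum $\sum_if_i(A_i)$ lies in an interval $[F,e^{\Lambda b_{r-1}}F]$ determined by $\mathbf Z$. If $F=0$, there is nothing to reveal. Otherwise reveal
$$\sum_i\big\lfloor mf_i(A_i)/(\eta F)\big\rfloor,$$
which determines the sum up to $\approx_{2\eta}$. Thus $\eta_r\le m\eta_{r-1}+2\eta$.

Over all entries at distance $r$, the newly revealed integers take $e^{O(b_{r-1})}$ values. Lemma 6 bounds the bias by $e^{O(b_{r-1})}2^{-m/2}\le\delta$. ∎

### 3. Finding independent factors in a scramble

Fix a classical model. For a word $w$ of letters, let $D_w$ be the corresponding product of its Wait matrices.

**Lemma 8.** Fix $J$ and $\delta\in(0,1/6]$. For large $n$, there is a function of the letter sequence, its *skeleton*, that determines all counter values and is *good* with probability $\Omega(n^{-3/2})$. Given a good skeleton:

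- $\tau>n$;
- the first $n$ letters consist of a fixed prefix, then $\Omega(n)$ consecutive independent words at fixed positions, then a suffix;
- all later letters, including the suffix, are independent of these words;
- each word ends in a fixed letter, and their matrices and rotations satisfy the hypotheses of Lemma 7, with $\Lambda$ independent of $n$ and of the skeleton.

*Proof.* The patterns of the $D_w$, for nonempty $w$, form a finite semigroup $\mathfrak S$. Its minimal ideal contains an idempotent $\mathsf E$, and $\Gamma=\mathsf E\mathfrak S\mathsf E$ is a group with identity $\mathsf E$ [16]. Choose a word $x$ with pattern $\mathsf E$. For every gate word $u$, the word $s(u)=(xux)^{|\Gamma|}$ also has pattern $\mathsf E$.

Gate words of even length form a subgroup of index at most two in a dense subgroup of the connected group $SO(3)$. They are therefore dense, and they can be padded to a common length with $\mathsf{HH}$. The map $U\mapsto(U_xUU_x)^{|\Gamma|}$ is continuous and onto. Hence there is a finite set $\mathcal S$ of words $s(u)$, all with the same $|u|$, whose uniform law has $\operatorname{bias}_{2^NJ}\le\delta$. All these words have the same counter letters in the same positions.

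Cut the first $n$ letters into slots of the length of the words in $x\mathcal Sx$. A slot is *active* if it reads $xsx$ for some $s\in\mathcal S$, which we call its *core*. Reveal which slots are active and every letter outside their cores. The cores remain independent and uniform on $\mathcal S$, and all counter values are now fixed.

There are $\Omega(n)$ active slots except with probability $e^{-\Omega(n)}$. Call the skeleton good if this holds and $\tau>n$. By (2), it is good with probability $\Omega(n^{-3/2})$.

Label each active slot by the pattern of the stretch from the start of the first active slot to its own end. The labels lie in $\Gamma$ and do not depend on the cores. Keep the slots with the most common label, and add the other cores to the skeleton. Let $s_1,s_2,\ldots$ be the remaining cores, and let $w_i$ be the fixed word between $s_i$ and $s_{i+1}$.

The word $w_i$ begins and ends with $x$, so its pattern lies in $\Gamma$. Multiplication by this pattern fixes the common label, so the pattern is $\mathsf E$. The words $s_iw_i$ are the required factors. Their matrices $D_{w_i}D_{s_i}$ satisfy (i) because $\mathcal S$ is finite, and satisfy (ii) by (3). Condition (iii) holds by the choice of $\mathcal S$. ∎

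### 4. The classical lower bound

*Proof of Result 3(b).* Let the register have at most $K$ values. For unit vectors $v,n_1,\ldots,n_K$, consider the function
$$U\mapsto\max\big(0,\langle n_1,Uv\rangle,\ldots,\langle n_K,Uv\rangle\big).\tag{4}$$
These functions form a compact subset of $C(SO(3))$, and each has Haar mean below $1$. By the Peter–Weyl theorem, we can fix $J$, $\delta\le1/6$ and $\vartheta<1$ so that each has mean at most $\vartheta$ under every law with $\operatorname{bias}_J\le2\delta$. Fix $m$ with $((1+\vartheta)/2)^m\le1/5$.

Consider an episode starting at a large time $t$. Put
$$n=\lfloor t^{1/8}\rfloor,\qquad\ell=\lceil t^{2c_N}\rceil,\qquad b=\ell^{4\cdot3^{N-1}}=O(t^{4/45})=o(n).$$
Condition on the first action, on an Alarm and on a good skeleton. Group the first $mb$ words of Lemma 8 into $m$ *units* of $b$ words each. Lemma 7 gives independent side information $\mathbf Z=(Z_1,\ldots,Z_m)$ and approximate products $\widehat M_i(Z_i)$.

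*A surrogate planner.* Let $\hat x_0$ be the model's unnormalized vector at the start of the first unit, when only Wait has been played in Drift. Put $\hat x_i=\widehat M_i(Z_i)\hat x_{i-1}$. The surrogate uses the same kernels as the planner. On completing unit $i$ having played only Wait, it replaces its model vector by $\hat x_i$. Otherwise it updates the vector exactly.

Along any common history, the two vectors are related by $\approx_{me^{-\ell}}$. By Lemma 2, the two agents can be coupled until time $2t$, except with probability
$$O\big(t\,e^{-\ell}\exp((2t)^{c_N})\big)=o(1).\tag{5}$$

*The surrogate loses the qubit.* Condition on $\mathbf Z$. At the end of unit $i$, define
$$v_k^{(i)}=\mathbb E\big[\psi\,\mathbb 1\{\text{only Wait in Drift so far, register}=k\}\big],\qquad I_i=\sum_k\|v_k^{(i)}\|.$$
Define $I_0\le1$ in the same way at the start of the first unit.

The content $\omega$ of unit $i$ is independent of the earlier run. Let $U(\omega)$ be its rotation. Let $w(k'\mid k,\omega)$ be the probability that the surrogate waits throughout the unit and moves its register from $k$ to $k'$. Then $\sum_{k'}w(k'\mid k,\omega)\le1$. Choosing unit vectors $n_{k'}$ along $v_{k'}^{(i)}$ gives
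$$I_i=\sum_k\mathbb E\sum_{k'}w(k'\mid k,\omega)\,\big\langle n_{k'},U(\omega)v_k^{(i-1)}\big\rangle .$$

Thus $I_i\le I_{i-1}$ always. By (4), $I_i\le\vartheta I_{i-1}$ whenever the law of $U(\omega)$ given $Z_i$ has $\operatorname{bias}_J\le2\delta$. By Markov's inequality this occurs with probability at least $1/2$, independently for each $i$. Hence $\mathbb EI_m\le1/5$.

Now suppose that the surrogate has waited through all units, and fix $\mathbf Z$ and its register. Its behaviour up to its first Test is independent of the value of $\psi$ at the end of the last unit. So is the further rotation that the qubit undergoes. A Test succeeds with probability $(1+\langle\psi_0,\psi\rangle)/2$, evaluated at the Bloch vector at that time. The probability that the surrogate waits through all units and later passes a Test is therefore at most $(1+\mathbb EI_m)/2\le3/5$.

*Conclusion.* Suppose that, with probability at least $1/10$, the planner plays something other than Wait during the first $n$ steps of Drift. Since $\tau>n$, equation (1) shows that it then crashes with probability at least $1/(40(n+1)^2)$.

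Otherwise, by (5), a new episode starts by time $2t$ with probability at most $1/10+3/5+o(1)\le4/5$.

Removing the conditioning, no episode starts in $(t,2t]$ with probability at least
$$p\cdot\Omega(n^{-3/2})\cdot\Omega(n^{-2})=\Omega(t^{-7/16}).$$
This exceeds $t^{-1/2}$ for large $t$, and Lemma 1 applies. ∎

## D. Limits of the advantage

*Proof of Result 4(a).* Let $\mathcal J(\rho)$ be the $k$-step average reward, from $\rho$, of a policy that is optimal for $I/d$. The function $\mathcal J$ is affine. For every state $\rho$ there is a state $\rho'$ with $I=\rho+(d-1)\rho'$. Therefore
$$\mathcal J(\rho)=d\,\mathcal J(I/d)-(d-1)\mathcal J(\rho')\ge d\min v_k-(d-1)\max v_k=\max v_k-d\,\mathrm{sp}_k .$$

Restart this policy every $k$ steps, which needs only finite memory. Given the past, the average reward of each block has conditional mean at least the displayed bound. Under any policy, it has conditional mean at most $\max v_k$. The strong law for bounded martingale differences gives both claims. ∎

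*Proof of Result 4(b).* Fix $\alpha\in(\gamma,1)$. Choose $\gamma'$ so close to $1$ that $\eta=1-\gamma/(\alpha\gamma')$ satisfies $2(1-\gamma')\le\eta<1$.

Choose finitely many Hermitian operators $X_i$ in the unit trace-norm ball, including $0$ and $\rho^{\rm in}$, whose convex hull contains the Hermitian ball of radius $\alpha$. Since $\sum_y\|\mathcal E_y^{(a)}(X_i)\|_1\le1$, there are nonnegative matrices $\widetilde D_y^{(a)}$ with
$$\sum_j(\widetilde D_y^{(a)})_{ji}X_j=\alpha\,\mathcal E_y^{(a)}(X_i).\tag{6}$$
Their sum over $y$ can be made column-stochastic by sending unused probability to the operator $0$.

The classical model has a *live* state for each $X_i$ and starts at $\rho^{\rm in}$. It also has two absorbing states, which emit reward $1$ and reward $0$ respectively, from the step of entry onward. From live state $i$ under action $a$, it follows $\widetilde D$ with probability $1-\eta$. It enters the two absorbing states with probabilities $\eta(\frac12+b_{i,a})$ and $\eta(\frac12-b_{i,a})$.

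Let $\tilde r(i,a)$ be the mean reward under $\widetilde D$, and put $r(X,a)=\sum_yr_y\operatorname{Tr}\mathcal E_y^{(a)}(X)$. Define $b_{i,a}$ by
$$\eta\,b_{i,a}+(1-\eta)(1-\gamma')\big(\tilde r(i,a)-\tfrac12\big)=\tfrac\eta4\,r(X_i,a).\tag{7}$$
Our choice of $\eta$ ensures $|b_{i,a}|\le1/2$.

Consider the centred return $(1-\gamma')\sum_k\gamma'^k(R_{k+1}-\frac12)$ of a rollout. Charge the entire payoff of an absorbing state to the step at which it is entered. By (7), a live step at depth $k$ contributes $\gamma'^k(\eta/4)\,r(X_i,a)$.

By (6), the live part of the unnormalized vector after any history $h$ represents the operator $((1-\eta)\alpha)^{|h|}\mathcal E_h(\rho^{\rm in})$. In particular, every reachable history has positive probability in the model. Mass that was absorbed before the rollout contributes a constant that does not depend on the policy.

Since $\gamma'(1-\eta)\alpha=\gamma$, the model return of every policy at a reachable history is this constant plus a fixed positive multiple of its true $\gamma$-discounted return. The optimal actions therefore coincide. ∎
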